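# Admissible Scalings and the Limits of Acceleration by Aggregation in Box-Constrained Minimization and Optimal Routing

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine all matrices for which a scaled gradient step, clipped to the nonnegative orthant, is never an ascent direction. Each is a proportional aggregation composed with an inverse M-matrix. We then bound the acceleration that the symmetric ones can give. Consider a quadratic cost with a positive minimizer and a positive definite, entrywise nonnegative Hessian, whose condition number under the best diagonal scaling is $\kappa$. Near the minimizer, diagonal scaling halves the excess cost in $\lceil 0.35\kappa\rceil$ steps. From some starting points, every sequence of aggregated gradient steps, with stepsizes at most the reciprocal of the curvature, needs at least $\kappa/4\pi$ steps, even if the aggregates are chosen with knowledge of the solution. The bound is extended to other Hessians and to convex costs. For routing one origin–destination pair in a series-parallel network whose links are all used, exchanges of flow between aggregate paths escape the bound, with a local rate that depends only on the elasticities of the marginal link costs.**

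## I. Introduction

A gradient projection (GP) step for a problem with nonnegativity constraints is cheap because the projection only clips negative components. The price is that the gradient cannot be scaled freely: with a nondiagonal scaling matrix, the clipped step may point uphill. The distributed theory of [2] therefore uses diagonal scaling for the clipped update. Two-metric projection methods [3], [4], including recent versions [5], [6], decouple the nearly active variables and use a line search.

Tsai, Huang, Antonio, and Tsai [1] found an exception. Their iterative aggregation–disaggregation algorithm, IAD–GP, is a clipped gradient step whose scaling is singular, nondiagonal, and dependent on the current point. It nevertheless converges with a constant stepsize. They attribute this to the special form of their matrices, and they leave the observed acceleration unanalyzed. This suggests a question which, to our knowledge, has not been asked. *Which matrices share this property, and how much faster than a diagonal scaling can they be?*

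We first show that the two design choices of [1] are forced. A singular scaling compatible with clipping must aggregate disjoint groups of variables and disaggregate each nonzero group proportionally. A family of symmetric such scalings can recognize optimality only if every variable at its bound is left unaggregated by some member.

We then bound the speed. To each Hessian $H$ we attach a number $\sigma(H)\ge1$, which equals one exactly when $H$ has no negative entry. Every nonnegative positive semidefinite scaling is dominated by a diagonal one up to the factor $\sigma(H)$, and this factor is exact for every $H$. Our main result extends the comparison to arbitrary sequences of aggregation steps. It exhibits one starting point that is bad for all sequences at once.

Section II introduces the problem, and Section III classifies the scalings. The limits of acceleration are established in Section IV and applied to optimal routing in Section V. Section VI contains examples, and Section VII concludes. The theorems are proved in the Appendix.

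## II. Box-Constrained Problem and Scaled Updates

### A. The IAD–GP Update

The box-constrained problem (BP) is

$$\min J(x)\quad\text{s.t. } x\ge0,\qquad x\in\mathbb R^N.$$

A feasible $x$ with gradient $g$ is *critical* if $g\ge0$ and $g_i=0$ whenever $x_i>0$.

The symbols $\ge$, $|\cdot|$, and $\wedge$ (minimum) act entrywise. The positive semidefinite order is $\succeq$, the spectral radius is $\rho$, and $e_i$ is a unit vector. We write $x_B$ for the part of $x$ indexed by $B$, padded with zeros where necessary.

An aggregation policy partitions the variables into groups $B_1,\dots,B_n$ with totals $\hat x_j=\sum_{i\in B_j}x_i$. Its prolongation matrix $P$ has columns $x_{B_j}/\hat x_j$. By [1, eq. (4)], restricting, taking a GP step, and prolonging amounts to

$$x\leftarrow[x-Z\nabla J(x)]^+ \tag{1}$$

with $Z=\alpha PP^T$. We now let $Z$ be arbitrary.

### B. Admissible Matrices

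A real $N\times N$ matrix $Z$ is *admissible at* $x\ge0$ if

$$\langle g,\,[x-Zg]^+-x\rangle\le0\qquad\text{for all } g\in\mathbb R^N. \tag{2}$$

Multiplying $Z$ by a positive number does not affect (2). Thus, if $Z$ is not admissible, then for every stepsize, however small, there is a linear cost which (1) increases.

## III. Classification of the Admissible Scalings

### A. The Classification

**Theorem 1:** A nonzero matrix $Z$ is admissible at $x\ge0$ if and only if $Z=PK^{-1}P^T$, where the following hold.

a) The columns of $P$ are nonnegative, each sums to one, and their supports $B_1,\dots,B_n$ are disjoint. If $\hat x_j=\sum_{i\in B_j}x_i$ is positive, then column $j$ is $x_{B_j}/\hat x_j$.

b) $K$ is nonsingular, $K+K^T\succeq0$, $K_{jk}\le0$ for $j\ne k$, and $K^T\hat x\ge0$.

If $Z$ is admissible and symmetric, then $Z\succeq0$ and $Z\ge0$. Moreover, every step $s=[x-Zg]^+-x$ then satisfies

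$$s=Zq,\qquad\langle g,s\rangle\le-q^TZq\qquad\text{for some } q. \tag{3}$$

Variables outside the groups are frozen. For a nonsingular symmetric $Z$ and $x=(1,\dots,1)$, the theorem is a form of the Beurling–Deny criterion for Dirichlet forms [7], [8]. Part a) says that the only ways to lose rank are freezing and the aggregation of [1].

**Corollary 2:** Let $x>0$.

a) Every symmetric admissible matrix is a superposition of single-aggregate IAD–GP matrices: $Z=\sum_Bw_Bx_Bx_B^T$ with $w_B\ge0$.

b) For a given family of groups, this sum is admissible for all $w\ge0$ if and only if any two groups are nested or disjoint.

*Proof:* a) Let $X=\operatorname{diag}(\hat x)$. By Theorem 1, $L=XKX$ is the Laplacian of a weighted graph with one ground node deleted. By the all-minors matrix tree theorem [9], $(\det L)(L^{-1})_{jk}$ is the total weight of the spanning forests with two trees in which $j$ and $k$ both lie in the ungrounded tree. Hence $L^{-1}$ is a nonnegative combination of matrices $\mathbf 1_U\mathbf 1_U^T$. Now substitute into $Z=PXL^{-1}XP^T$.

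b) If $B$ and $B'$ are neither nested nor disjoint, then $x_B\wedge x_{B'}$ is not in the span of $x_B$ and $x_{B'}$. But by Theorem 1 the range of an admissible matrix is closed under $\wedge$.

The converse is the usual argument for ultrametric matrices [8]. Start from $\delta I$ and add the groups in order of increasing size. When $B$ is added, the current inverse $K$ does not couple $B$ to its complement, so $u=Kx_B=(Kx)_B\ge0$. The new inverse is $K-w_Buu^T/(1+w_Bu^Tx)$. It has nonpositive off-diagonal entries and maps $x$ to a nonnegative vector. Finally, let $\delta\to0$ in (2). Q.E.D.

### B. Necessity of Completeness

A set of policies is called complete in [1] if each variable is unaggregated in at least one of them. This is sufficient for all common fixed points to be critical [1, Theorem 3]. The exact condition is as follows.

**Theorem 3:** Let $Z^1,\dots,Z^m$ be symmetric and admissible at $x$. The following are equivalent.

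a) For every gradient $g$, the point $x$ is critical if and only if $[x-Z^kg]^+=x$ for all $k$.

b) The matrix $\sum_kZ^k$ is nonsingular, and for each $i$ with $x_i=0$, some $Z^ke_i$ is a positive multiple of $e_i$.

## IV. The Limits of Acceleration

### A. Some Preliminaries

Let $H\succeq0$ have a positive diagonal, and write $H=C^TC$ with $C$ of full row rank. The set

$$\mathcal D(H)=\{\Lambda\ge0\text{ diagonal}:\ C\Lambda C^T\preceq I\}$$

consists of the diagonal scalings with $\rho(\Lambda H)\le1$. It is convex, and it is compact because $\Lambda_{ii}\le1/H_{ii}$. Define

$$\frac1{\kappa(H)}=\max_{\Lambda\in\mathcal D(H)}\lambda_{\min}(C\Lambda C^T).$$

Equivalently, $\kappa(H)$ is the least $\kappa$ such that $H\Lambda H\succeq H/\kappa$ for some $\Lambda\in\mathcal D(H)$. For $H\succ0$ it is the condition number under optimal diagonal scaling [10], [11]. Also define

$$\sigma(H)=\sup_{v>0}\ \min\left\{\frac{v^TMv}{v^THv}:\ M\text{ diagonal},\ M\succeq H\right\},$$

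which may be infinite if $H$ is singular. It measures how much a separable upper bound must overstate the curvature along a positive direction.

**Lemma 4:** a) $1\le\sigma(H)\le\sup_{v>0}v^T|H|v/v^THv$.

b) $\sigma(H)=1$ if and only if $H\ge0$.

c) If $H\succ0$, then $\sigma(H)\le\kappa(H)$.

*Proof:* a) The lower bound is clear. For the upper bound, take $M_{ii}=(|H|v)_i/v_i$, as in the analysis of multiplicative updates [12]. The inequality $2|\xi_i\xi_j|\le\xi_i^2v_j/v_i+\xi_j^2v_i/v_j$ gives $M\succeq H$, and $v^TMv=v^T|H|v$.

b) Sufficiency follows from a). Suppose $H_{ij}<0$, and let $v$ decrease to $e_i+e_j$. Then $v^TMv\ge M_{ii}+M_{jj}\ge H_{ii}+H_{jj}-2H_{ij}$, while $v^THv\to H_{ii}+H_{jj}+2H_{ij}$.

c) The optimal $\Lambda$ satisfies $H\preceq\Lambda^{-1}\preceq\kappa(H)H$. Take $M=\Lambda^{-1}$. Q.E.D.

### B. A Single Scaling

**Theorem 5:** Suppose $\sigma(H)<\infty$. For every $Z\succeq0$ with $Z\ge0$, there is a diagonal $\Lambda$ such that

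$$\Lambda\succeq Z,\qquad\rho(\Lambda H)\le\sigma(H)\,\rho(ZH). \tag{4}$$

For no $H$ can $\sigma(H)$ be replaced by a smaller number, even if only the single-aggregate matrices $Z=vv^T$, $v>0$, are considered.

In particular, for positive definite $H$ and $Z$ with $Z\ge 0$, the ratio of the extreme eigenvalues of $ZH$ is at least $\kappa(H)/\sigma(H)$. If $H\ge0$, no simultaneous use of aggregates improves on the best diagonal scaling. At the other extreme, suppose $H^{-1}\ge0$, as for the discrete Laplacian. Then $Z=H^{-1}$ shows that $\sigma(H)=\kappa(H)$.

### C. Arbitrary Sequences of Steps

An IAD algorithm uses many policies in succession. It may choose them adaptively, and it may solve some aggregate problems exactly. The following notion covers these cases.

A sequence of feasible points $x(0),\dots,x(T)$ is a *run of work* $W$ if there are matrices $Z_t\succeq0$ with $Z_t\ge0$, and vectors $q_t$, such that

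$$x(t+1)-x(t)=Z_tq_t,\qquad\sum_{t<T}\rho(Z_tH)\le W,$$

$$J(x(T))\le J(x(0))-\tfrac12\sum_{t<T}q_t^TZ_tq_t. \tag{5}$$

Here $H$ is the Hessian at a minimizer. Runs can be concatenated, and their works add.

**Lemma 6:** Let $J$ be a convex quadratic, $x\ge0$, and $g=\nabla J(x)$. Let $P\ge0$ be any prolongation matrix, possibly with overlapping columns. Let $Y$ be a closed convex set containing $0$ such that $x+Pz\ge0$ for all $z\in Y$.

a) A step (1) with $Z$ symmetric and admissible, and with $\omega=\rho(ZH)<2$, is a run of work $\omega/(2-\omega)$.

b) Let $\hat\Lambda$ be positive diagonal with $\omega=\rho(\hat\Lambda P^THP)<2$. If $z$ minimizes $\langle g,Pz\rangle+\frac12z^T\hat\Lambda^{-1}z$ over $Y$, then the step $s=Pz$ is a run of work $\omega/(2-\omega)$.

c) If $P^THP\succ0$ and $z$ minimizes $J(x+Pz)$ over $Y$, then the step $s=Pz$ is a run of work $\kappa(P^THP)$.

*Proof:* a) By (3) and $ZHZ\preceq\omega Z$, the cost falls by at least $(1-\omega/2)q^TZq$. Take $Z_0=Z/(2-\omega)$ and $q_0=(2-\omega)q$.

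b) Put $Z=P\hat\Lambda P^T$. Project $\hat\Lambda^{-1/2}z$ orthogonally on the range of $\hat\Lambda^{1/2}P^T$, and write the projection as $\hat\Lambda^{1/2}P^Tq$. Then $s=Zq$ and $q^TZq\le z^T\hat\Lambda^{-1}z$. Optimality of $z$ and $0\in Y$ give $\langle g,s\rangle\le-z^T\hat\Lambda^{-1}z$. Thus (3) holds, and we conclude as in a).

c) By optimality of $z$, the cost falls by at least $\frac12z^TP^THPz$. Choose a diagonal $\hat\Lambda$ with $\hat\Lambda^{-1}\preceq P^THP\preceq\kappa(P^THP)\hat\Lambda^{-1}$, and define $Z$ and $q$ as in b). Q.E.D.

Thus a gradient step with $\omega\le1$ has work at most one, at whatever level of aggregation it is taken. Since (5) is required only cumulatively, delays are also allowed. For small $\alpha$, the summed descent inequality in the proof of [1, Theorem 4] is (5) for the global state of the partially asynchronous algorithm.

We can now state the main result.

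**Theorem 7:** Let $J$ be convex, possibly taking the value $+\infty$, and twice continuously differentiable near a minimizer $x^*\ne0$ of the (BP). Assume that $\partial J(x^*)/\partial x_i>0$ whenever $x_i^*=0$. Assume also that $H=\nabla^2J(x^*)$ has a positive diagonal and that $\sigma(H)<\infty$. Let $S$ be the support of $x^*$, and put

$$\gamma=2\pi\ \text{ if }H_{SS}\text{ is nonsingular},\qquad\gamma=16\ln(2N)\ \text{ otherwise}.$$

Then for each $\gamma'>\gamma$, every neighborhood of $x^*$ contains a feasible nonoptimal point $x(0)$ such that *every* run of work $W$ from $x(0)$ satisfies

$$\frac{J(x(0))-J(x(T))}{J(x(0))-J(x^*)}\le\gamma'\,\frac{\sigma(H)}{\kappa(H_{SS})}\,W. \tag{6}$$

If $J$ is quadratic, one may take $\gamma'=\gamma$.

**Corollary 8:** Let $J$ be quadratic, with $H\succ0$, $H\ge0$, and $x^*>0$.

a) There are starting points arbitrarily near $x^*$ with the following property. Suppose the excess cost is halved by $T$ gradient steps as in Lemma 6a) or b) with $\omega\le1$, together with exact solutions as in Lemma 6c) of aggregate problems with Hessians $\hat H_1,\dots,\hat H_m$. Then

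$$T+\sum_{j=1}^m\kappa(\hat H_j)\ge\frac{\kappa(H)}{4\pi}.$$

b) From every point near $x^*$, GP with one fixed scaling in $\mathcal D(H)$ halves the excess cost within $\lceil0.35\,\kappa(H)\rceil$ steps.

*Proof:* Part a) follows from Lemmas 4 and 6 and Theorem 7. For b), use the optimal $\Lambda$, so that $\|I-C\Lambda C^T\|\le1-1/\kappa(H)$. Small sublevel sets of $J$ are then invariant under the unclipped step and lie inside the orthant. Each step therefore multiplies the excess cost by at most $e^{-2/\kappa(H)}$. Q.E.D.

For a nonnegative Hessian, then, aggregation can move iterations to a smaller problem, where they are cheaper. From the worst starting point it cannot reduce their total number by more than a constant factor. Nor can it replace an ill-conditioned problem by a few well-conditioned ones.

We now comment on earlier work. It is familiar in multigrid practice that positive off-diagonal entries make slowly converging errors oscillatory, so that positive interpolation represents them poorly [13]. Theorem 7 turns this observation into a bound for every such matrix and every adaptive choice of nonnegative prolongations, with clipping and active constraints included. We know of no earlier bound of this kind. Adaptive diagonal methods are known which compete with the best fixed diagonal scaling [14]; Theorem 7 limits how far runs can surpass it.

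Three ideas in the proofs are borrowed. The minimax argument over squared coordinates is standard in factorization theory [15]. The Gaussian roundings are those of Rietz and Nesterov [16], [17] and of Nemirovski, Roos, and Terlaky [18]. Inequality (14) below is a convex analog of the union bound for products of projections [19].

## V. Optimal Routing in Data Networks

Let $x_p$ be the flow on path $p$, and let $F_a$ be the resulting flow on link $a$. The routing cost is $D=\sum_aD_a(F_a)$. We assume that each $D_a$ is convex, and twice continuously differentiable with $D_a''>0$ near the optimum.

### A. Box-Constrained Formulations

*1) Elastic Demands:* In combined routing and flow control [20], a smooth convex penalty on the total flow of each origin–destination (OD) pair is added to $D$. With only the constraints $x\ge0$, this is a (BP). The Hessian entry of two paths is a sum of second derivatives, one for each link or penalty that they share. Hence $\sigma(H)=1$ for every network and every set of OD pairs.

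*2) Fixed Demands:* For each OD pair, eliminate one fixed reference path that has positive optimal flow. Let $c_p\in\{0,\pm1\}^{\text{links}}$ be the incidence vector of $p$ minus that of its reference path. Then

$$H_{pq}=\sum_aD_a''\,c_{p,a}\,c_{q,a}.$$

Call a link *contested* if $c_{p,a}=1$ and $c_{q,a}=-1$ for some $p$ and $q$. These paths must belong to different OD pairs. If no link is contested, and in particular if there is only one OD pair, then $\sigma(H)=1$.

Weak connections between clusters are suggested in [1] as a source of acceleration. Write $H=H_1+\epsilon H_2$, where $H_1$ comes from the trunk lines and $\epsilon H_2$ from the other links. Suppose that no trunk line is contested and that every remaining path differs from its reference on some trunk line. Then $H_1\ge0$ has a positive diagonal, and Lemma 4a) gives $\sigma(H)=1+O(\epsilon)$. In this formulation, weak coupling alone does not relax (6).

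### B. Exchanges Between Aggregate Paths

The routing algorithm of [1, Sec. V] eliminates the currently shortest *aggregate* path. Its steps exchange flow between aggregates, and their scalings need not be nonnegative in any fixed box formulation. Theorem 7 does not cover such steps. We show that a suitable family of them can be much faster.

Consider one OD pair in a directed two-terminal network built from links by binary series and parallel compositions, with all paths allowed. At each parallel composition $k$, send a fraction $\phi_k$ of the flow into branch $k'$ and the rest into branch $k''$, in the manner of Gallager's routing variables [21]. The flow on a path is the demand times the product of its fractions.

For a subnetwork $U$ of the construction, carrying flow $F_U$, let

$$\ell_U=\frac1{F_U}\sum_{a\in U}F_aD_a'(F_a).$$

Changing $\phi_k$ exchanges flow between two aggregates, the paths through $k'$ and those through $k''$, with proportional disaggregation. Their aggregate first derivatives differ by $\ell_{k'}-\ell_{k''}$.

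**Theorem 9:** Suppose that the optimal routing uses every link, and that at the optimum $D_a'>0$ and

$$0<\eta_-\le F_aD_a''/D_a'\le\eta_+\qquad\text{for all } a.$$

Then the simultaneous updates

$$\phi_k\leftarrow\phi_k-\frac{\phi_k(1-\phi_k)}{\eta_+\ell_k}\,(\ell_{k'}-\ell_{k''}) \tag{7}$$

converge locally to the optimal fractions, with asymptotic convergence factor at most $1-\eta_-/\eta_+$.

For the delay cost $F_a/(C_a-F_a)$, the elasticity $F_aD_a''/D_a'$ equals $2F_a/(C_a-F_a)$. If all optimal utilizations lie between $0.5$ and $0.8$, the factor is at most $3/4$, whatever the size of the network and the spread of its capacities.

## VI. Examples

### A. The Factor $\sigma$ Is Attained

For $0\le a,b<1$, let $H=A\otimes B$, where

$$A=\begin{bmatrix}1&-a\\-a&1\end{bmatrix},\qquad B=\begin{bmatrix}1&b\\b&1\end{bmatrix},$$

and let $x^*=\mathbf 1$. The matrix $H$ has a basis of eigenvectors with entries $\pm1$. Testing the definitions on these vectors, and using Lemma 4a), gives

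$$\sigma(H)=\frac{1+a}{1-a},\qquad\kappa(H)=\frac{1+a}{1-a}\cdot\frac{1+b}{1-b}.$$

The matrix $Z=(A^{-1}\otimes I)/(1+b)$ is admissible near $x^*$ by Theorem 1. It combines an unaggregated step with a step on two pairs. The eigenvalues of $ZH$ are $1$ and $\sigma(H)/\kappa(H)$. Hence the dependence on $\sigma/\kappa$ in (6) is correct for all values $1\le\sigma\le\kappa$.

### B. The Logarithm Is Needed for Singular Hessians

Choose at most $3^r$ unit vectors $u_i\in\mathbb R^r$ such that every unit vector is within distance one of some $u_i$. Let $C$ have the columns $(\pm u_i,1)$, and let $J(x)=\frac12\|C(x-\mathbf 1)\|^2$. Then $H\ge0$. Every $\Lambda\in\mathcal D(H)$ has trace at most one, and so does the leading $r\times r$ block of $C\Lambda C^T$. Thus $\kappa(H)\ge r\ge\log_3(N/2)$.

Given a small residual $C(x-\mathbf 1)=(v,w)$, choose $i$ with $\langle u_i,v\rangle\ge\|v\|/2$. Put weight $1/2$ on each of the two columns $(\pm u_i,1)$. This step has work one and removes at least a quarter of the cost. Hence $\gamma$ must grow like $\ln N$.

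### C. Exchanges Escape the Bound

Take two parallel branches. Each consists of a link of cost $F^2/2$ followed by two parallel links of cost $\epsilon F^2/2$. Eliminate any one of the four paths. Then $H\succ0$ and $H\ge0$.

Let $p$ and $q$ be the two paths in the other branch, and put $w=e_p-e_q$. Then $Hw=\epsilon w$ and $H_{pp},H_{qq}\ge2$. For $\Lambda\in\mathcal D(H)$ we get $w^TH\Lambda Hw\le\epsilon^2$, while $w^THw=2\epsilon$. Therefore $\kappa(H)\ge2/\epsilon$.

From suitable starting points, every run thus needs work of order $1/\epsilon$ to halve the excess cost. In contrast, $\eta_-=\eta_+=1$, so (7) has convergence factor zero.

## VII. Conclusions

Proportional aggregation, together with inverse M-matrices, accounts for all scalings that are compatible with clipping. What the symmetric ones can gain over diagonal scaling is limited by $\sigma(H)$, and so by the negative entries of the Hessian. In routing, this points to contested links and to exchanges between aggregate paths as the places to look for large reductions in the iteration count.

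Theorem 7 counts iterations rather than processor time, so it does not conflict with the savings measured in [1]. It concerns progress from a worst starting point, not the asymptotic rate. It also requires (5), which momentum methods need not satisfy with comparable work. We do not know whether the constant $2\pi$ is optimal, or whether Theorem 9 extends beyond series-parallel networks.

## Appendix

**Proof of Theorem 1:** Since $[x-v]^+-x=-(v\wedge x)$, condition (2) reads $\langle g,Zg\wedge x\rangle\ge0$. Suppose that it holds. Replacing $g$ by $g/t$, and then letting $t\to0$ for the endpoint, gives

$$\langle g,\,Zg\wedge tx\rangle\ge0\qquad\text{for all } g\text{ and all } t\ge0. \tag{8}$$

Add the instances of (8) with $t=0$ for $g$ and for $-g$. The result is $g^TZg\ge0$. Consequently $Zw=0$ implies $(Z+Z^T)w=0$, and hence $Z^Tw=0$. Thus $\ker Z=V^\perp$, where $V$ is the range of $Z$.

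Adding an arbitrary element of $V^\perp$ to $g$ does not change $Zg$. Therefore (8) forces

$$v\wedge tx\in V\qquad\text{for all } v\in V,\ t\ge0. \tag{9}$$

Taking $t=0$ shows that $V$ is spanned by its nonnegative members. It also shows that $V$ is closed under $v\wedge w=w+(v-w)\wedge0$.

Call a nonzero nonnegative member of $V$ an atom if its support is minimal among such members. Every nonzero nonnegative $v\in V$ has an atom supported within its support. Subtracting the largest multiple of that atom which preserves nonnegativity shrinks the support of $v$. Hence the atoms span $V$, and atoms with equal supports are proportional. If the supports of two atoms meet, their minimum is a nonzero member of $V$, so the supports are equal.

The distinct normalized atoms therefore have disjoint supports and form a basis of $V$. Let them be the columns of $P$. Suppose that a column $p$ has support $B$ and that $x_B\ne0$. For small $t>0$ we have $p\wedge tx=tx_B$. By (9), $x_B$ belongs to $V$, and so it is a multiple of $p$. This proves a). Since $Z$ has range $V$ and kernel $V^\perp$, it equals $PK^{-1}P^T$ for some nonsingular $K$.

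Now let $Z=PK^{-1}P^T$ be any matrix with $P$ as in a). Then $(Pv)\wedge x=P(v\wedge\hat x)$ for all $v\in\mathbb R^n$, which is the observation of [1, Lemma 2c)]. As $g$ varies, $v=K^{-1}P^Tg$ ranges over $\mathbb R^n$. With $c=v\wedge\hat x$, the step is $s=-Pc$, and

$$-\langle g,s\rangle=c^TKv=c^TKc+\langle K^Tc,\,v-c\rangle. \tag{10}$$

Suppose that $Z$ is admissible. Then $v^TKv=g^TZg\ge0$. Take any $c\le\hat x$ with $c_j=\hat x_j$, put $v=c+te_j$, and let $t\to\infty$ in (10). This gives $(K^Tc)_j\ge0$. The choice $c=\hat x$ yields $K^T\hat x\ge0$. The choice $c=\hat x-\theta e_k$, with $k\ne j$ and $\theta\to\infty$, yields $K_{kj}\le0$. This proves b).

Conversely, suppose that b) holds. We have $v-c\ge0$. Wherever $v_j>c_j$, we have $c_j=\hat x_j$, and so $(K^Tc)_j\ge(K^T\hat x)_j\ge0$. By (10), $\langle g,s\rangle\le-c^TKc\le0$, so $Z$ is admissible.

Finally, if $Z$ is symmetric, then $K$ is symmetric positive definite with nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse, so $Z\ge0$. Any $q$ with $P^Tq=-Kc$ satisfies $Zq=s$ and $q^TZq=c^TKc$, which gives (3). Q.E.D.

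**Proof of Theorem 3:** Let $S$ be the support of $x$ and $O$ its complement. If $x$ is critical for $g$, then $\langle g,s\rangle\ge0$ for every feasible step $s$. By (3), each update then has $s=0$. Applying this to $g=e_i$, $i\in O$, gives $Z^k_{SO}=0$. Hence $x$ is a common fixed point if and only if

$$Z^k_{SS}\,g_S=0,\qquad Z^k_{OO}\,g_O\ge0\qquad\text{for all } k. \tag{11}$$

Under b), these conditions imply $g_S=0$ and $g_O\ge0$. Thus b) implies a).

Suppose that the second condition in b) fails for some $i\in O$. Then every row of every $Z^k_{OO}$ with a positive entry in column $i$ has another positive entry. For row $i$ this is the assumption, and for any other row the diagonal entry is positive because $Z^k\succeq0$. Take $g_S=0$, $g_i=-1$, and the other components large. Then (11) holds, but $x$ is not critical.

If the second condition holds and $\sum_kZ^k$ is singular, take $g\ne0$ in the common kernel of the $Z^k$. Then $g_O=0$, so $g_S\ne0$. Again $x$ is fixed but not critical. Q.E.D.

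**Proof of Theorem 5:** Write $\sigma=\sigma(H)$ and $\omega=\rho(ZH)$, and define

$$\psi_H(g)=\max_{\Lambda\in\mathcal D(H)}g^T\Lambda g.$$

Given $v>0$, choose a diagonal $M\succeq H$ with $v^TMv\le\sigma v^THv$. Since $M^{-1}\in\mathcal D(H)$, the Cauchy–Schwarz inequality gives

$$\langle y,v\rangle^2\le(y^TM^{-1}y)(v^TMv)\le\sigma\,\psi_H(y)\,v^THv$$

for all $y$. By continuity, the outer inequality holds for all $v\ge0$.

For a given $g$, take $y=|g|$ and $v=Zy\ge0$. Then $v^THv\le\omega\,y^TZy$ and $\psi_H(y)=\psi_H(g)$. It follows that

$$g^TZg\le|g|^TZ|g|\le\sigma\,\omega\,\psi_H(g). \tag{12}$$

For $u$ in the unit simplex and $\Lambda\in\mathcal D(H)$, put

$$f(u,\Lambda)=\sigma\omega\sum_i\Lambda_{ii}u_i-\sum_{i,j}Z_{ij}\sqrt{u_iu_j}.$$

This function is linear in $\Lambda$, and it is convex in $u$ because $Z\ge0$. By (12), $\min_u\max_\Lambda f\ge0$. The minimax theorem provides $\Lambda_0$ with $f(u,\Lambda_0)\ge0$ for all $u$. Then $g^TZg\le|g|^TZ|g|\le\sigma\omega\,g^T\Lambda_0g$ for all $g$, so $\Lambda=\sigma\omega\Lambda_0$ satisfies (4).

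For exactness, let $Z=vv^T$ with $v>0$, so that $\rho(ZH)=v^THv$. Any diagonal $\Lambda\succeq Z$ is positive and satisfies $v^T\Lambda^{-1}v\le1$. The matrix $M=\rho(\Lambda H)\Lambda^{-1}$ then has $M\succeq H$ and $v^TMv\le\rho(\Lambda H)$. If (4) holds for all such $Z$ with a constant $\sigma'$, the definition of $\sigma(H)$ gives $\sigma(H)\le\sigma'$. Q.E.D.

**Proof of Theorem 7:** Write $\bar H=H_{SS}=C^TC$ with $C$ of full row rank. Let $\kappa=\kappa(\bar H)$ and $\psi=\psi_{\bar H}$.

a) We first find a vector $d$, indexed by $S$, such that

$$d^T\bar Hd>0,\qquad\psi(\bar Hd)\le\frac{\gamma}{4\kappa}\,d^T\bar Hd. \tag{13}$$

The number $\lambda_{\min}(C\Lambda C^T)$ is the minimum of $\operatorname{tr}(XC\Lambda C^T)$ over $X\succeq0$ with $\operatorname{tr}X=1$. By the minimax theorem, there is such an $X$ for which $G=C^TXC$ satisfies

$$\sum_i\Lambda_{ii}G_{ii}\le1/\kappa\qquad\text{for all }\Lambda\in\mathcal D(\bar H).$$

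Let $\xi$ be a centered Gaussian vector with covariance $X$. Then $\zeta=C^T\xi$ has covariance $G$.

Suppose that $\bar H$ is nonsingular, and put $h_i=\sqrt{G_{ii}}\operatorname{sign}\zeta_i$. Every outcome has $\psi(h)\le1/\kappa$. With $\beta=\sqrt{2/\pi}$, we have $E[h\zeta^T]=\beta G$. Therefore

$$E[hh^T]-\beta^2G=E[(h-\beta\zeta)(h-\beta\zeta)^T]\succeq0.$$

Since $\operatorname{tr}(\bar H^{-1}G)=\operatorname{tr}X=1$, some outcome has $h^T\bar H^{-1}h\ge2/\pi$. Then $d=\bar H^{-1}h$ satisfies (13).

If $\bar H$ is singular, let $R=\max\zeta_i^2/G_{ii}$, taken over the indices with $G_{ii}>0$. The other $\zeta_i$ vanish almost surely, so $\psi(\zeta)\le R/\kappa$. Jensen's inequality gives $e^{E[R]/4}\le\sqrt2\,N$. Since $E\|\xi\|^2=1$, we have $R<4\ln(2N)\|\xi\|^2$ with positive probability. For such an outcome, any $d$ with $Cd=\xi$ satisfies (13).

b) Let $x(0)=x^*+\tau d$ and $g=\nabla J(x(0))$. For small $\tau>0$, the point $x(0)$ is feasible, and $g_i>0$ for $i\notin S$. Consider any run from $x(0)$, and put $\Delta=J(x(0))-J(x(T))\ge0$.

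Outside $S$ we have $x_i(T)\ge0=x_i(0)$. Convexity, the Cauchy–Schwarz inequality, and (5) therefore give

$$\Delta\le-\langle g,\,x(T)-x(0)\rangle\le-\sum_tg_S^TZ_tq_t\le\Big(\sum_tg_S^TZ_tg_S\Big)^{1/2}(2\Delta)^{1/2}.$$

Hence

$$\Delta\le2\sum_tg_S^TZ_tg_S. \tag{14}$$

Only the initial gradient occurs in (14). This is why it does not matter how the $Z_t$ were chosen.

c) The restriction to $S$ of a member of $\mathcal D(H)$ belongs to $\mathcal D(\bar H)$. So (12) and (14) imply

$$\Delta\le2\sigma(H)\,W\,\psi(g_S).$$

As $\tau\to0$,

$$g_S=\tau\bar Hd+o(\tau),\qquad J(x(0))-J(x^*)=\tfrac12\tau^2d^T\bar Hd+o(\tau^2).$$

The function $\psi$ is continuous and homogeneous of degree two. By (13), for all sufficiently small $\tau$,

$$2\psi(g_S)\le\frac{\gamma'}{\kappa}\,\big[J(x(0))-J(x^*)\big].$$

The choice of $\tau$ does not depend on the run, and (6) follows. If $J$ is quadratic, the remainders vanish and $\gamma'=\gamma$ is allowed. Q.E.D.

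**Proof of Theorem 9:** The optimal link flows determine fractions $\phi_k^*\in(0,1)$ which reproduce them. The corresponding path flows are all positive, so all paths have the same first derivative length. Thus $\sum_aD_a'(F_a^*)F_a(\phi)$ does not depend on $\phi$.

Let $u^k=\partial F/\partial\phi_k$. Its entries are $F_a/\phi_k$ on $k'$, $-F_a/(1-\phi_k)$ on $k''$, and zero elsewhere. Hence

$$\frac{\partial D}{\partial\phi_k}=\sum_aD_a'u_a^k=F_k(\ell_{k'}-\ell_{k''}).$$

By the first paragraph, this derivative vanishes at $\phi^*$. So do the terms of the Hessian that contain second derivatives of $F$. The Hessian in $\phi$ at $\phi^*$ therefore has entries $Q_{kl}=\sum_aD_a''u_a^ku_a^l$. Define also

$$\Gamma_{kl}=\sum_a\frac{D_a'}{F_a}\,u_a^ku_a^l.$$

The elasticity bounds give $\eta_-\Gamma\preceq Q\preceq\eta_+\Gamma$.

We claim that $\Gamma$ is diagonal. If the subnetworks $k$ and $l$ share no link, then $\Gamma_{kl}=0$. Otherwise, for $k\ne l$, one of them, say $l$, lies inside a branch of the other. Then $u_a^k/F_a$ is constant on $l$, so $\Gamma_{kl}$ is a multiple of $\partial D/\partial\phi_l=0$. Finally, $\ell_{k'}=\ell_{k''}=\ell_k$ at the optimum, which gives

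$$\Gamma_{kk}=\frac{F_k\ell_k}{\phi_k(1-\phi_k)}.$$

The Jacobian of (7) at its fixed point $\phi^*$ is thus $I-\Gamma^{-1}Q/\eta_+$. Its eigenvalues lie in $[0,\,1-\eta_-/\eta_+]$, which implies local convergence with the stated factor. Q.E.D.

## References

[1] W. K. Tsai, G. Huang, J. K. Antonio, and W. T. Tsai, "Distributed iterative aggregation algorithms for box-constrained minimization problems and optimal routing in data networks," *IEEE Trans. Automat. Contr.*, vol. 34, 1989.

[2] J. N. Tsitsiklis and D. P. Bertsekas, "Distributed asynchronous optimal routing in data networks," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 325–332, 1986.

[3] D. P. Bertsekas, "Projected Newton methods for optimization problems with simple constraints," *SIAM J. Contr. Optimiz.*, vol. 20, pp. 221–246, 1982.

[4] E. M. Gafni and D. P. Bertsekas, "Two-metric projection methods for constrained optimization," *SIAM J. Contr. Optimiz.*, vol. 22, pp. 936–964, 1984.

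[5] G. Mestdagh, Y. Goussard, and D. Orban, "Scaled projected-directions methods with application to transmission tomography," arXiv:2001.06474, 2020.

[6] H. Wu and Y. Xie, "A study on two-metric projection methods," arXiv:2409.05321, 2024.

[7] A. Beurling and J. Deny, "Espaces de Dirichlet. I. Le cas élémentaire," *Acta Math.*, vol. 99, pp. 203–224, 1958.

[8] C. Dellacherie, S. Martínez, and J. San Martín, *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

[9] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, vol. 3, pp. 319–329, 1982.

[10] G. E. Forsythe and E. G. Straus, "On best conditioned matrices," *Proc. Amer. Math. Soc.*, vol. 6, pp. 340–345, 1955.

[11] Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou, "Optimal diagonal preconditioning," arXiv:2209.00809, 2022.

[12] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems*, vol. 13, 2001.

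[13] K. Stüben, "An introduction to algebraic multigrid," in U. Trottenberg, C. W. Oosterlee, and A. Schüller, *Multigrid*. Academic, 2001.

[14] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," in *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[15] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque*, vol. 11, 1974.

[16] R. E. Rietz, "A proof of the Grothendieck inequality," *Israel J. Math.*, vol. 19, pp. 271–276, 1974.

[17] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimiz. Methods Software*, vol. 9, pp. 141–160, 1998.

[18] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Programm.*, vol. 86, pp. 463–473, 1999.

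[19] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 052331, 2015.

[20] D. P. Bertsekas and R. G. Gallager, *Data Networks*. Englewood Cliffs, NJ: Prentice-Hall, 1987.

[21] R. G. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Trans. Commun.*, vol. COM-25, pp. 73–85, 1977.
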